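# Anomalous Duality and Stable Homotopy Type in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

Maximizing a Lagrangian in one variable or in the other produces two functionals, which are anomalous duals in the sense of Auchmuty. We determine how much topology they share when the Lagrangian is smooth and finite dimensional and, in each variable, tends to $-\infty$ and has a single, non-degenerate critical point. Two finite connected complexes occur, up to homotopy, as corresponding sublevel sets of such a pair if and only if they are stably homotopy equivalent. For $(r-1)$-connected complexes of dimension at most $2r$, and for knot complements, the Lagrangian can be chosen strongly concave in each variable. Thus anomalous duality preserves neither fundamental groups nor cup products.

## 1. INTRODUCTION

A dual variational principle is useful in critical point theory to the extent that it retains the topology of sublevel sets. Building on the non-convex duality of Toland [8], Auchmuty [2] described two ways in which a Lagrangian $L(x,y)$ yields a pair of minimization problems. In the duality of type II one minimizes $\inf_yL$ and $\inf_xL$. In the *anomalous* duality one minimizes
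$$f(x)=\sup_y L(x,y)\qquad\text{and}\qquad h(y)=\sup_x L(x,y).\tag{1.1}$$

In [2] the two behave alike. Both preserve Morse indices under non-degeneracy assumptions (Theorems 5.3 and 5.4 there), and for differences of convex functionals with invertible coupling they give the same dual problem (Section 7 there). Later work on related dualities has found still closer agreement between primal and dual. Abbondandolo and Kang [1] identified the Floer complex of a convex Hamiltonian with the Morse complex of Clarke's dual functional. Zhang [13] proved that, for differences of convex functions, the primal and dual sublevel sets are homotopy equivalent.

One may therefore ask whether anomalous duality is only type II duality in disguise and, if it is not, which functionals can be anomalous duals of one another. We have not found this question in the literature. It is answered here for *regular* Lagrangians on $\mathbb R^N\times\mathbb R^N$: the smooth ones which, in each variable, tend to $-\infty$ and have a single, non-degenerate critical point.

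Section 2 shows that the sublevel sets of $f$ and $h$ then become homotopy equivalent after suspension. Sections 3 and 4 prove the converse. Theorem 4.2 characterizes the dual pairs, up to added squares, among Morse functions which have distinct critical values and equal $|x|^2$ near infinity. Theorem 4.3 shows that any two stably equivalent finite connected complexes occur as dual sublevel sets.

Those Lagrangians need not be concave in either variable. Section 5 gives a second construction which is strongly concave in each, and the last two sections apply it. It realizes any two knot complements in $\mathbb R^3$, and any two stably equivalent $(r-1)$-connected finite complexes of dimension at most $2r$ in $\mathbb R^{4r+1}$. We do not know whether concavity can be achieved for all stably equivalent complexes.

Several tools are borrowed. The suspension in Lemma 2.1 is familiar from generating functions [9]. Proposition 3.1 uses the thickening methods of Mazur [6] and Wall [10]. It should be regarded as an unparametrized case of the classification of generating functions by Courte and Shende [3], and we claim no novelty for it. The new ingredients are the Lagrangians of Sections 4 and 5 and the realization theorems that follow from them.

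Standard facts from differential topology and homotopy theory are taken from [4, 7, 11].

## 2. REGULAR LAGRANGIANS AND THEIR SUBLEVEL SETS

Write $f^c=\{f<c\}$, and let $\simeq$ denote homotopy equivalence. The $k$-fold suspension of $A$ is the join $\Sigma^kA=A*S^{k-1}$, so $\Sigma^k\emptyset=S^{k-1}$. Spaces $P,Q$ are *stably equivalent* if $\Sigma^kP\simeq\Sigma^kQ$ for some $k$. Functions $f,h$ are *stably equivalent* if, for some $k$, there are homotopy equivalences
$$e_c:\Sigma^kf^c\to\Sigma^kh^c,\qquad c\in\mathbb R,$$
which commute up to homotopy with the inclusions for $c<c'$.

A smooth function on $\mathbb R^k$ is *unimodal* if it tends to $-\infty$ at infinity and has exactly one critical point, which is non-degenerate. Consider the following conditions on a smooth $L:\mathbb R^N\times\mathbb R^N\to\mathbb R$.

(R) All the functions $L(x,\cdot)$ and $L(\cdot,y)$ are unimodal.

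(C) For some $\kappa>0$, $L_{xx}\le-\kappa I$ and $L_{yy}\le-\kappa I$ everywhere.

We call $L$ *regular* if (R) holds and *strongly biconcave* if (C) holds. Clearly (C) implies (R). The functions (1.1) form the *dual pair* of $L$. Condition (R) is a global form of the uniqueness and non-degeneracy assumptions in [2, Section 5]. Under it, the critical points of $f$ and of $h$ both correspond bijectively to those of $L$.

**Lemma 2.1.** *Let $F:\mathbb R^n\times\mathbb R^k\to\mathbb R$ be smooth, with $F(x,\cdot)$ unimodal for each $x$, and let $f(x)=\max_uF(x,u)$. Then $F^c\simeq\Sigma^kf^c$ for all $c$, compatibly with the inclusions.*

*Proof.* The maximizer depends smoothly on $x$ by the implicit function theorem. After a translation in each fibre we may assume that it is $u=0$. Then $F^c$ is contained in
$$J^c=(f^c\times\mathbb R^k)\cup\big(\mathbb R^n\times(\mathbb R^k\setminus0)\big).$$
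The forward flow of $-\nabla_uF/(1+|\nabla_uF|^2)$ preserves both sets. Along an orbit with $u\ne0$ we have $F\to-\infty$, since otherwise the orbit would accumulate at a second critical point of $F(x,\cdot)$. So every compact subset of $J^c$ is carried into $F^c$, and the inclusion of these open sets is a homotopy equivalence.

The displayed open cover identifies $J^c$, naturally in $c$, with the homotopy pushout of $f^c\leftarrow f^c\times S^{k-1}\to S^{k-1}$. This is the join. ∎

**Theorem 2.2.** (i) *The two members of the dual pair of a regular Lagrangian are stably equivalent.*

(ii) *If $-L$ is regular, then $f=\min_yL$ and $g=\min_xL$ satisfy $f^c\simeq g^c$ for all $c$.*

*Proof.* In (i), Lemma 2.1 gives $\Sigma^Nf^c\simeq L^c\simeq\Sigma^Nh^c$. In (ii), the same flow carries each compact subset of $L^c$ into a thin tubular neighborhood of the graph of the minimizer over $f^c$. Hence $L^c\simeq f^c$, and likewise $L^c\simeq g^c$. ∎

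In particular the sublevel sets in (i) have the same homology, compatibly with inclusions. We shall see that the difference between (i) and (ii) is real.

## 3. STABLY EQUIVALENT FUNCTIONALS

Let $\mathcal M_n$ be the set of Morse functions on $\mathbb R^n$ which have distinct critical values and equal $|x|^2$ outside a compact set. We need the following global statement, so a direct proof is included (compare [3]).

**Proposition 3.1.** *Let $f,h\in\mathcal M_n$ be stably equivalent. For suitable $m,k$, the functions*
$$F=f(x)+|w|^2-|u|^2,\qquad H=h(x)+|w|^2-|u|^2$$
*on $\mathbb R^n\times\mathbb R^m\times\mathbb R^k$ satisfy $H\circ\Phi=F$ for some diffeomorphism $\Phi$.*

*Proof.* Take $k\ge3$ as in the definition of stable equivalence, and put $d=n+k$, $m=d+3$ and $\nu=d+m$. All critical points of $F,H$ have index between $k$ and $d$. By Lemma 2.1 all their sublevel sets are simply connected. Their critical values agree, being the levels at which the Euler characteristic jumps.

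*Step 1.* We may assume that $F$ and $H$ equal $q=|x|^2+|w|^2-|u|^2$ outside a compact set. To see this, let $g=f-|x|^2$ and $\chi=\chi_0((w,u)/R)$, where $\chi_0$ has compact support and equals $1$ on the unit ball. Put $F_t=q+(t+(1-t)\chi)g$. For large $R$, the $(w,u)$-gradient $\nabla'F_t$ has norm at least $1$ on the support of $1-\chi$. The function $F_t$ is constant along the flow of the bounded time-dependent field
$$-(1-\chi)\,g\,\nabla'F_t/|\nabla'F_t|^2 .$$
So $F=F_1$ may be replaced by $F_0$. The same applies to $H$.

Choose regular values $c_0<\dots<c_s$ with exactly one critical value between consecutive ones and none outside. Take $c_0$ so low that $F=H=q$ near their sublevel sets at $c_0$. Let $A_i=\{F\le c_i\}$ and $A_i'=\{H\le c_i\}$. Lemma 2.1 gives compatible homotopy equivalences $e_i:A_i\to A_i'$. Composing with a reflection of $S^{k-1}$ if necessary, we have $e_0\simeq\mathrm{id}$.

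We construct compactly supported diffeomorphisms $\Phi_i$ of $\mathbb R^\nu$ such that
$$\Phi_i(A_i)=A_i',\qquad H\circ\Phi_i=F\text{ near }A_i,\qquad \Phi_i|A_i\simeq e_i .\tag{3.1}$$
Take $\Phi_0=\mathrm{id}$. For the inductive step, replace $H$ by $H\circ\Phi_i$. Then $F=H$ near $A=A_i=A_i'$, and after a homotopy $e=e_{i+1}$ is the identity on $A$.

*Step 2.* Let $B=\{F\ge c_i\}$, and let $D,D'\subset B$ be the descending discs of the next critical points of $F,H$. The sets $A_{i+1},A_{i+1}'$ deformation retract to $A\cup D$ and $A\cup D'$. Since $e$ is an isomorphism on homology relative to $A$, the discs have the same dimension $\lambda\le d$. By the relative Hurewicz theorem, $e|D$ is homotopic, as a map $(D,\partial D)\to(A_{i+1}',A)$, to a diffeomorphism $\delta:D\to D'$ which is orthogonal in Morse coordinates. Let $\alpha$ be the restriction of this homotopy to $\partial D$.

Morse theory for $-F$ shows that $(A,\partial A)$ and $(\mathbb R^\nu,B)$ are $(m-1)$-connected. Hence $\alpha$ can be pushed into $\partial A=\partial B$ with its ends fixed, and $\pi_\lambda(B)=0$. So $\alpha$ extends to a homotopy of maps $(D,\partial D)\to(B,\partial B)$ from the inclusion to $\delta$. As $\nu\ge2\lambda+3$, general position turns it into an isotopy of neatly embedded discs.

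By uniqueness of tubular neighborhoods, this extends to an isotopy of handles which carries the Morse coordinates of $F$ along $D$ to those of $H$ along $D'$. There is no framing obstruction, because $D$ is contractible and the normal Morse coordinates may be changed by any constant orthogonal map. Extend it to a compactly supported isotopy of $\mathbb R^\nu$, tapering the motion of $\partial A$ through the level sets of a collar. This preserves $A$ and preserves $F$ near $A$. The final map $\Theta$ satisfies $H\circ\Theta=F$ near $A\cup D$. Since the track of $\partial D$ is homotopic to $\alpha$, the maps $\Theta,e:A\cup D\to A'_{i+1}$ are homotopic.

*Step 3.* Choose gradient-like fields for $F$ and $H\circ\Theta$ which agree outside a compact set and on a descent-invariant neighborhood $U$ of $A\cup D$. Given a point in or near $A_{i+1}$, follow the first field down into $U$ and then the second back up to the original level. As in [7, Section 3], this defines an embedding $\Psi$ with $H\circ\Theta\circ\Psi=F$, which maps $A_{i+1}$ onto $\Theta^{-1}(A'_{i+1})$.

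The map $\Psi$ is the identity on $U$ and outside a compact set. The descending flow, cut off far away, compresses its support into $U$. Hence $\Psi$ is isotopic to the inclusion with compact support, and it extends to a compactly supported diffeomorphism of $\mathbb R^\nu$. Then $\Theta\circ\Psi$ satisfies (3.1) at stage $i+1$.

There are no critical values above $c_s$, so $\Phi_s|A_s$ extends along gradient lines to the required $\Phi$. ∎

**Lemma 3.2.** *Let $P,Q$ be stably equivalent finite connected complexes. For some $n$ there are stably equivalent $f,h\in\mathcal M_n$, having $0$ as a regular value, with $f^0\simeq P$ and $h^0\simeq Q$.*

*Proof.* We first match the cells. Assume that $P,Q$ have one vertex, and use reduced suspensions, cylinders, cones and cellular chains. Let $Z$ be the mapping cylinder of a cellular equivalence $\Sigma^kP\to\Sigma^kQ$, with $k\ge2$.

The complex $C(Z)/C(\Sigma^kP)$ is free and acyclic. It is therefore a sum of complexes $\mathbb Z\xrightarrow{1}\mathbb Z$ in degrees $(j+k+1,j+k)$, with $j\ge1$. For each summand, lift the upper generator to
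$$C_{j+k+1}(Z)=\pi_{j+k+1}(Z^{j+k+1},Z^{j+k}).$$
Wedge onto $P$ a disc with one $j$-cell and one $(j+1)$-cell, and map its suspension to $Z$ by this class. The resulting cellular map $\Sigma^kP\to Z$ is an isomorphism on chains, so it is a homotopy equivalence on every skeleton. Treating $Q$ likewise and inverting, we obtain a cellular map $e:\Sigma^kP\to\Sigma^kQ$ which is an isomorphism on chains.

Every invertible integer matrix is induced by a self-equivalence of a wedge of spheres of any given positive dimension. Apply such equivalences to the $1$-skeleton of $P$ and to the domains of its attaching maps. This realizes any change of cellular bases without changing the homotopy types of the skeleta. We may thus suppose that $e$ matches the bases. By the relative Hurewicz theorem it can then be deformed to send each cell into the matching cell together with the lower skeleton.

Add the cells one at a time in order of dimension. This gives filtrations $P_1\subset\dots\subset P_s=P$ and $Q_1\subset\dots\subset Q_s=Q$ for which $e$ restricts to equivalences $\Sigma^kP_i\to\Sigma^kQ_i$. Continue them with $P\cup CP_i$ and $Q\cup CQ_i$ for $2\le i\le s$, extending $e$ by coning. Each step still adds one cell, and both filtrations now end in contractible complexes.

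For large $n$, general position realizes each filtration by a sequence of handlebodies in $\mathbb R^n$, with one handle for each cell [10]. The last handlebody is contractible with simply connected boundary, so it is a disc [7, Section 9]. After a diffeomorphism of $\mathbb R^n$ it is a large round ball. Take Morse functions adapted to the two handle decompositions, with $i$th critical value $i-s-\frac12$, and extend them by $|x|^2$. The restrictions of $e$ supply the maps $e_c$, with the identity of $S^{k-1}$ at the levels where the sublevel sets are empty. ∎

## 4. CHARACTERIZATION OF THE DUAL PAIRS

We need an elementary property of the sup-convolution used in [5].

**Lemma 4.1.** *Let $\varphi(y,z)$ be smooth with $\|\varphi_{zz}\|\le C$, and let $0<\tau<1/C$. Then*
$$\varphi_\tau(y,z)=\max_\zeta\big[\varphi(y,\zeta)-|z-\zeta|^2/2\tau\big]$$
*satisfies $\varphi_\tau\circ\Psi=\varphi$ for some diffeomorphism $\Psi$. The variable $y$ may be absent.*

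*Proof.* For $0<t\le\tau$, the maximizer defining $\varphi_t$ solves $\zeta-t\nabla_z\varphi(y,\zeta)=z$. It is smooth down to $t=0$ and uniformly Lipschitz in $z$. One has $\varphi_0=\varphi$, $\nabla_z\varphi_t=\nabla_z\varphi(y,\zeta)$ and $\partial_t\varphi_t=\frac12|\nabla_z\varphi_t|^2$. So the field $-\frac12\nabla_z\varphi_t$ has a global flow, along which $\varphi_t$ is constant. ∎

**Theorem 4.2.** *For $f,h\in\mathcal M_n$ the following are equivalent.*

(i) *For some $l$, the functions $f(x)+|p|^2$ and $h(y)+|s|^2$ on $\mathbb R^n\times\mathbb R^l$ are the dual pair of a regular Lagrangian.*

(ii) *$f$ and $h$ are stably equivalent.*

*Proof.* Adding squares does not change the homotopy type of a sublevel filtration. So (i) implies (ii) by Theorem 2.2.

Assume (ii). Apply Proposition 3.1 and absorb $|w|^2$ into $f$ and $h$. We obtain a diffeomorphism $\Phi=(Y,V)$ with
$$f(x)-|u|^2=h(Y(x,u))-|V(x,u)|^2,\qquad u\in\mathbb R^k.\tag{4.1}$$
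Choose $\tau>0$ with $\tau\sup\|h''\|<1$. For $p,s\in\mathbb R^k$ put $u=p-\sqrt2\,s$, and define
$$L(x,p;\,y,s)=f(x)-|u|^2+|s|^2-\frac{|y-Y(x,u)|^2}{2\tau}.\tag{4.2}$$

First fix $(x,p)$. Since $|s|^2-|p-\sqrt2s|^2=|p|^2-|s-\sqrt2p|^2$, we have
$$L=f(x)+|p|^2-|s-\sqrt2p|^2-|y-Y(x,u)|^2/2\tau .$$
The vectors $s-\sqrt2p$ and $y-Y(x,u)$ are global coordinates on $(y,s)$-space. So this slice is unimodal, with maximum $f(x)+|p|^2$.

Next fix $(y,s)$. Then $(\eta,v)=\Phi(x,p-\sqrt2s)$ are global coordinates on $(x,p)$-space. By (4.1),
$$L=h(\eta)-|y-\eta|^2/2\tau-|v|^2+|s|^2 .$$
This is strongly concave in $(\eta,v)$. So the slice is unimodal, with maximum $h_\tau(y)+|s|^2$.

Finally substitute $\Psi(y)$ for $y$, where $\Psi$ is given by Lemma 4.1. This preserves regularity and turns $h_\tau$ into $h$. ∎

**Theorem 4.3.** *Let $P,Q$ be finite connected complexes. There is a regular Lagrangian whose dual pair satisfies $f^0\simeq P$ and $h^0\simeq Q$ if and only if $P$ and $Q$ are stably equivalent. In that case $f,h$ can be chosen to be coercive Morse functions with $0$ as a regular value.*

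*Proof.* Necessity follows from Theorem 2.2, and sufficiency from Lemma 3.2 and Theorem 4.2. ∎

Thus a homotopy invariant of finite connected complexes is preserved by every regular anomalous duality exactly when it is a stable invariant.

## 5. BICONCAVE LAGRANGIANS

The slices of (4.2) become concave only after changes of coordinates which depend on the slice. One might hope that condition (C), which makes the Hamiltonian $\langle x,y\rangle-L$ convex in each variable as in [2, Theorem 6.3], restores homotopy equivalence. We now show that it does not. The construction rests on a separately convex function whose zero set is the graph of a map that reflects some small balls and fixes everything far from them.

Let $\Pi=\{x_N=0\}\subset\mathbb R^N$, and let $\sigma$ be the reflection in $\Pi$. Fix a large number $\rho$, to be determined in the next proof. Choose finitely many points $o_i\in\Pi$ and $\varepsilon>0$ so that the closed balls of radius $\rho\varepsilon$ about them are disjoint. Put
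$$S=\mathbb R^N\setminus\bigcup_i\{x\notin\Pi:\ \varepsilon<|x-o_i|<\rho\varepsilon\}.$$
Let $\mu:S\to S$ equal $\sigma$ on the balls $|x-o_i|\le\varepsilon$ and the identity elsewhere.

**Lemma 5.1.** *If $\rho$ is large enough, depending only on $N$, there is a smooth $W\ge0$ on $\mathbb R^N\times\mathbb R^N$ such that*

(i) *$W_{xx}\ge I$ and $W_{yy}\ge I$;*

(ii) *$W=|x-y|^2$ outside a compact set;*

(iii) *the zero set of $W$ is the graph of $\mu$.*

*Proof.* Let $\beta$ be smooth, equal to $1$ on $(-\infty,0]$, equal to $0$ on $[1,\infty)$, and strictly between these values elsewhere. Put
$$r_i^2=\tfrac12\big(|x-o_i|^2+|y-o_i|^2\big),\qquad \chi=\sum_i\beta\Big(\frac{\log(r_i/\varepsilon)}{\log\rho}\Big).$$
The terms of $\chi$ are smooth and have disjoint compact supports. Writing $x=(x',x_N)$, define
$$W=|x-y|^2+4\chi x_Ny_N=|x'-y'|^2+(1-\chi)(x_N-y_N)^2+\chi(x_N+y_N)^2 .$$
Then $W\ge0$ and (ii) holds.

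The function $W$ vanishes precisely when $x'=y'$ and one of the following holds: $\chi=1$ and $y_N=-x_N$; $\chi=0$ and $y_N=x_N$; or $x_N=y_N=0$. In each case $r_i=|x-o_i|$, which gives (iii).

On the support of the $i$th term, for $\log\rho\ge1$,
$$|\nabla\chi|\le\frac{C}{r_i\log\rho},\qquad\|\nabla^2\chi\|\le\frac{C}{r_i^2\log\rho},\qquad |x_N|,|y_N|\le2r_i .$$
Since $x_Ny_N$ is linear in $x$, every term in the $x$-Hessian of $\chi x_Ny_N$ contains a derivative of $\chi$. Hence $W_{xx}=2I+O(1/\log\rho)$. The same holds for $W_{yy}$, which proves (i). ∎

**Theorem 5.2.** *Let $\Omega_0\subset\mathbb R^N$ and $\Omega_1\subset\mathbb R^{N+m}$ be bounded open sets with $\Omega_0\supset\mathbb R^N\setminus S$. Let $T$ be the complement of*
$$\Omega=(\Omega_0\times\mathbb R^m)\cup\Omega_1,$$
*and let $\Omega^*$ be the complement of $(\mu\times\mathrm{id})(T)$. There is a strongly biconcave Lagrangian on $\mathbb R^{N+m}\times\mathbb R^{N+m}$ whose dual pair is coercive and satisfies $f^0\simeq\Omega$ and $h^0\simeq\Omega^*$. When $m=0$, one has $f^0=\Omega$ and $h^0=\Omega^*$.*

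*Proof.* Take smooth functions $G_0,G_1\le0$ which are negative exactly on $\Omega_0,\Omega_1$. Then $G(x,z)=G_0(x)+G_1(x,z)$ is negative exactly on $\Omega$. Choose $R$ so that $\Omega_0$, $\Omega_1$ and the support of $W-|x-y|^2$ lie in the open balls of radius $R$ about the origin.

Let $\psi$ be a smooth, radially non-decreasing function with $0\le\psi(x)\le|x|^2$, which vanishes for $|x|\le2R$ and equals $|x|^2$ minus a constant for large $|x|$. Let $C$ bound the Hessian of $G+\psi(x)+\psi(z)$, take $K>\max(4,C+1)$, and put
$$\ell(x,y,z)=G(x,z)+\psi(x)-KW(x,y).$$
This is strongly concave in $x$ and in $y$. Let $f_1=\max_y\ell$ and $h_1=\max_x\ell$. We claim that
$$\{f_1<0\}=\Omega,\qquad\{h_1<0\}=\Omega^*.\tag{5.1}$$

If $(x,z)\in T$, then $\ell(x,\mu(x),z)=\psi(x)\ge0$. So $f_1(x,z)\ge0$ and $h_1(\mu(x),z)\ge0$. If $(x,z)\in\Omega$, then $\psi(x)=0$ and $f_1(x,z)\le G(x,z)<0$.

Now let $(y,z)\in\Omega^*$, so that $|y|<R$. For $|x|\le2R$ we have $\psi(x)=0$, and $G$ and $W$ cannot both vanish, by Lemma 5.1(iii). For $|x|>2R$ we have $KW\ge K|x|^2/4>\psi(x)$. Thus $\ell(x,y,z)<0$ for every $x$, which proves (5.1).

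Define
$$L(x,z;\,y,z')=\ell(x,y,z)+\psi(z)-|z-z'|^2/2\tau .$$
For $\tau\le1/K$, its Hessians in $(x,z)$ and in $(y,z')$ are at most $-I$. Its dual pair consists of $f=f_1+\psi(z)$ and the sup-convolution $h$, in the variable $z$, of $h_2=h_1+\psi(z)$. Taking $x=y$ and $z=z'$ shows that $f$ and $h$ are coercive.

The Hessian $(h_1)_{zz}=\ell_{zz}-\ell_{zx}\ell_{xx}^{-1}\ell_{xz}$ is bounded. So for small $\tau$, Lemma 4.1 shows that $h^0$ is diffeomorphic to $h_2^0$.

For $|z|\ge R$, the functions $f_1,h_1$ do not depend on $z$. Moving $z$ radially therefore deformation retracts both $f^0$ and $\Omega$ onto $\Omega\cap\{|z|\le R\}$. It does the same for $h_2^0$ and $\Omega^*$. When $m=0$, we have $L=\ell$, and (5.1) is the assertion. ∎

*Remark.* The value $0$ is critical in this construction, but that is inessential in the examples below. There $\Omega_0,\Omega_1$ can be taken semialgebraic, so $G,\psi,\beta$ can be chosen definable in the real exponential field, which is o-minimal [12]. Then $L$ has finitely many critical values, and the same homotopy types occur at the regular values just below $0$.

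## 6. EXAMPLE I: KNOT COMPLEMENTS

Homotopy equivalence already fails in the plane. Take $N=2$, $m=0$ and one center $o_1=0$. Let $T$ consist of the line $\Pi$, the exterior of a large open disc, and two points in the upper half of that disc, one with $|x|<\varepsilon$ and the other with $|x|>\rho\varepsilon$. The components of $f^0$ are a half-disc and a twice-punctured half-disc. Those of $h^0$ are two once-punctured half-discs.

In three dimensions the duality can tie and untie knots.

**Theorem 6.1.** *Let $K_1,K_2$ be tame knots in $S^3$. There is a strongly biconcave Lagrangian on $\mathbb R^3\times\mathbb R^3$, with coercive dual pair, such that $f^0$ and $h^0$ are homeomorphic to $S^3\setminus K_1$ and $S^3\setminus K_2$, respectively.*

*Proof.* Every knot diagram becomes a diagram of the unknot after suitable crossing changes. Form the connected sum of a diagram of $K_1$ with a diagram of $K_2$ that has been unknotted in this way. It represents $K_1$, and changing some of its crossings makes it represent $K_2$. Let the $o_i$ be those crossings.

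Draw the diagram in $\Pi$ as a polygonal long knot, straight outside a ball. Take $\varepsilon$ so small that the closed balls of radius $\rho\varepsilon$ about all the crossings are disjoint. Lift the upper strand off $\Pi$ within distance $\varepsilon$ of each crossing. Let $T$ be the union of this curve and the exterior of a very large open ball.

Then $T\subset S$, and $\mu$ changes exactly the chosen crossings. The complements of $T$ and $\mu(T)$ are the two knot complements. Apply Theorem 5.2 with $m=0$. ∎

## 7. EXAMPLE II: FUNDAMENTAL GROUPS AND WHITEHEAD PRODUCTS

For $(r-1)$-connected finite complexes of dimension less than $2r$, stable equivalence implies homotopy equivalence. Dimension $2r$ is the first in which the two notions differ, and there Theorem 4.3 holds under condition (C).

**Theorem 7.1.** *Let $r\ge1$, and let $P,Q$ be finite $(r-1)$-connected complexes of dimension at most $2r$. The following are equivalent.*

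(i) *There is a strongly biconcave Lagrangian on $\mathbb R^{4r+1}\times\mathbb R^{4r+1}$, with coercive dual pair, such that $f^0\simeq P$ and $h^0\simeq Q$.*

(ii) *$P$ and $Q$ are stably equivalent.*

*When $r=1$, these hold exactly when $P$ and $Q$ have isomorphic integral homology.*

The proof needs two lemmas. In them $[a,b]$ denotes the Whitehead product. When $r=1$, it denotes the commutator $aba^{-1}b^{-1}$, and sums are to be read as products.

**Lemma 7.2.** *Assume (ii), or assume that $r=1$ and the homology groups agree. There are a finite complex $Z$ of dimension at most $2r$ and finitely many classes $a_i,b_i\in\pi_r(Z)$ and $w_i\in\pi_{2r-1}(Z)$ with the following property. Attaching $2r$-cells to $Z$ along the $w_i$ gives $P$ up to homotopy, while attaching them along the $w_i+[a_i,b_i]$ gives $Q$.*

*Proof.* We first obtain $P$ and $Q$ from one complex $A$ of dimension at most $2r-1$ by attaching $2r$-cells along classes $\alpha_j$ and $\beta_j$, where
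$$\beta_j=\alpha_j+\sum_l\big(-[a_{jl},b_{jl}]\big),\qquad a_{jl},b_{jl}\in\pi_r(A).\tag{7.1}$$

If $r=1$, regard $P,Q$ as presentation complexes. Add cancelling pairs until they have equally many generators. Their Euler characteristics agree, so they then have equally many relators. The two exponent-sum matrices have the same size and isomorphic cokernels, hence the same Smith form. After changes of basis as in Lemma 3.2, they are equal. Corresponding relators then differ by products of commutators, which is (7.1).

If $r\ge2$, let $A$ be the $(2r-1)$-skeleton of $P$, and let $e:\Sigma^kP\to\Sigma^kQ$ be an equivalence. By Freudenthal's theorem, $e|\Sigma^kA$ desuspends to a map $A\to Q$, which we regard as an inclusion. Then $e$ identifies $H_*(Q,A)$ with $H_*(P,A)$, which is free and concentrated in degree $2r$.

By the relative Hurewicz theorem, $Q$ is obtained from $A$ by attaching cells corresponding to the top cells of $P$, and $\Sigma^k\beta_j=\Sigma^k\alpha_j$. For an $(r-1)$-connected complex $A$, the kernel of iterated suspension on $\pi_{2r-1}(A)$ is generated by the Whitehead products of elements of $\pi_r(A)$ [11, Chapter XII]. This gives (7.1).

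Now wedge onto $A$ a $(2r-1)$-sphere $w_{jl}$ for each bracket, and attach cells along $\alpha_j+\sum_lw_{jl}$ to form $Z$. A further cell along $w_{jl}$ cancels that sphere and substitutes $0$ for it. A cell along $w_{jl}+[a_{jl},b_{jl}]$ cancels it and substitutes $-[a_{jl},b_{jl}]$. ∎

Let $B$ be a closed cube centered at the origin of $\mathbb R^r\times\mathbb R^r\times\mathbb R$. Let $\Lambda\subset B$ be the union of the two coordinate $r$-discs in $\Pi$, with the first lifted off the second near the origin.

**Lemma 7.3.** *There is a homotopy equivalence $\Gamma=S^r\vee S^r\vee S^{2r-1}\to\partial B\setminus\Lambda$ with the following property. If $a,b,w$ are the three spheres, then $B\setminus\Lambda$ and $B\setminus\sigma\Lambda$ are obtained, up to homotopy under $\Gamma$, by attaching a $2r$-cell along $w$ and along $w+[a,b]$, respectively.*

*Proof.* Move the two discs, together with their boundaries, to constant heights on opposite sides of $\Pi$. Radial projection in each half of $B$, from the center of its disc, deformation retracts $B\setminus\Lambda$ onto the union of $\partial B\setminus\Lambda$ and the cell $B\cap\Pi$. Let $w$ be the boundary of that cell. Each half of $\partial B\setminus\Lambda$ is equivalent to the wedge of $w$ and a meridian sphere. This proves the statement for $\Lambda$, and the same description applies to $\sigma\Lambda$ with its own separating cell.

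If $r=1$, base the fundamental group at the top of $\partial B$. Let $m_1,\dots,m_4$ be the standard loops around the four punctures in cyclic order, so that $m_1m_2m_3m_4=1$. The separating cells for $\Lambda$ and $\sigma\Lambda$ are attached along $m_1m_3$ and $m_2m_4$. In the free basis $a=m_3^{-1}$, $b=m_2$, $w=m_1m_3$, we have $(m_2m_4)^{-1}=w[a,b]$.

If $r\ge2$, the meridians $a,b$ identify $B\setminus\sigma\Lambda$ with $S^r\vee S^r$. Let $\omega\in\pi_{2r-1}(S^r\vee S^r)$ be the image of $w$. Gluing $(B,\Lambda)$ to $(B,\sigma\Lambda)$ along the boundary gives two $r$-spheres in $S^{2r+1}$, the first passing over the second at one center and under it at the other. This is the Hopf link, whose complement is equivalent to $S^r\times S^r$ with the meridians as factors.

That complement is also $(S^r\vee S^r)\cup_\omega e^{2r}$. So $\omega$ generates the kernel of $\pi_{2r-1}(S^r\vee S^r)\to\pi_{2r-1}(S^r\times S^r)$, which is infinite cyclic on $[a,b]$. Orient $a$ so that $\omega=-[a,b]$. The resulting map $\Gamma\cup_{w+[a,b]}e^{2r}\to B\setminus\sigma\Lambda$ is a homology isomorphism of simply connected spaces, hence an equivalence. ∎

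*Proof of Theorem 7.1.* Theorem 2.2 shows that (i) implies (ii), and (ii) implies that the homology groups agree. It remains to deduce (i) from the conclusion of Lemma 7.2.

Take $N=2r+1$ and $m=2r$. For each $i$, place a copy $(B_i,\Lambda_i)$ of $(B,\Lambda)$ with center $o_i\in\Pi$. Make the cubes disjoint, let their interiors contain the closed balls of radius $\rho\varepsilon$, and confine the lifting to the balls of radius $\varepsilon$.

Let $M$ be a simplicial mapping cylinder of the map $\bigsqcup\Gamma_i\to Z$ given by the classes $(a_i,b_i,w_i)$. It has dimension at most $2r$. The manifold
$$O=\Big(\mathbb R^N\setminus\bigcup_i\operatorname{int}B_i\Big)\times\mathbb R^m$$
is $(2r-1)$-connected and has dimension $4r+1$. So the maps $\Gamma_i\to(\partial B_i\setminus\Lambda_i)\times\mathbb R^m$ of Lemma 7.3 extend over $M$. General position makes the extension a piecewise linear embedding which meets $\partial O$ exactly in the $\Gamma_i$.

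Let $U$ be a bounded open regular neighborhood of $M$ in $O$ which misses the sets $\Lambda_i\times\mathbb R^m$. Put
$$\Omega_0=\bigcup_i(\operatorname{int}B_i\setminus\Lambda_i),\qquad\Omega=(\Omega_0\times\mathbb R^m)\cup U .$$
The set $\Omega$ is open. It has the form required in Theorem 5.2, with $\Omega_1$ its intersection with a large open ball.

Up to homotopy, $\Omega$ is $M$ with the spaces $B_i\setminus\Lambda_i$ attached along the $\Gamma_i$. The set $\Omega^*$ is obtained by using $\sigma\Lambda_i$ instead. Lemmas 7.2 and 7.3 give $\Omega\simeq P$ and $\Omega^*\simeq Q$, and Theorem 5.2 completes the proof. ∎

**Corollary.** *Two finitely presented groups are the fundamental groups of connected dual sublevel sets $f^0,h^0$ of a strongly biconcave Lagrangian on $\mathbb R^5\times\mathbb R^5$ if and only if their abelianizations are isomorphic.*

*Proof.* Necessity follows from Theorem 2.2. For sufficiency, take presentation complexes for the two groups. Their second homology groups are free, and can be made isomorphic by wedging on $2$-spheres. Apply Theorem 7.1 with $r=1$. ∎

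For instance, the presentation $\langle a,b\mid a^5=b^3=(ab)^2\rangle$ has an acyclic complex. So $f^0$ can be contractible while $\pi_1(h^0)$ is the binary icosahedral group. Similarly, $f^0$ can have the homotopy type of a torus while $h^0$ has that of $S^1\vee S^1\vee S^2$, so that their cup lengths and Lusternik–Schnirelmann categories differ. By Theorem 2.2(ii), neither pair arises from a Lagrangian $L$ of type II with $-L$ regular.
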